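# The Price of Collusion in Collecting Privacy-Preserving Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—An untrusted principal pays individuals for randomized versions of their private bits. Such a report is already differentially private, so its owner loses nothing by letting others copy it, and a coalition can collect many payments for one loss of privacy. We determine what this costs the principal. In our model, $N$ individuals hold conditionally i.i.d. bits and have privacy costs that are at least linear in the privacy level. They are partitioned into unknown coalitions of at most $M$ members, which pool their randomized data and their payments.**

**We design a nonnegative payment mechanism with an exact equilibrium that estimates the population mean to within $\alpha$ under every such partition. We also prove a lower bound for interactive nonnegative mechanisms whose total payment is capped at $\exp(N^{1/4})$. When $\alpha$ is small, $N\alpha^2$ exceeds a constant and $M\le N^{1-\Omega(1)}$, the bounds match, and the least expected total payment is**

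$$\Theta\!\left(\frac1{\alpha^2}\Big(1+\frac{\log M}{\log^2(N\alpha^2)}\Big)\right).$$

## I. Introduction

When people do not trust a data collector, they can protect themselves by randomizing their data before releasing it. The collector, called the *principal*, cannot see how much noise was added, so she must control the quality of the data through payments. Wang, Ying and Zhang [1] posed this problem. They showed that rewarding each individual according to a peer's report makes randomized response, at any chosen privacy level, a Nash equilibrium.

That guarantee assumes that individuals do not communicate, and the privacy protection itself makes the assumption fragile. Differential privacy is preserved under post-processing, so an individual can show her randomized report to a friend at no further privacy cost. Suppose that, in the mechanism of [1], both friends are compared with outsiders. The second can submit the report of the first. By symmetry her expected payment is unchanged, and her privacy cost falls to zero. A large coalition can go further and manufacture many plausible reports from the data of a few members.

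This raises two questions. Can the principal still buy accurate data when she does not know who is cooperating with whom? If so, how much more must she pay?

We answer both in the following model. There are $N$ individuals whose bits are i.i.d. given an unknown proportion with a known, regular prior. Their privacy costs are at least linear and obey known bounds, but are otherwise unknown. The individuals form fixed, disjoint coalitions of size at most $M$. Each coalition shares randomized data, coordinates its messages and maximizes its total utility. The principal wants to learn the fraction of ones to within $\alpha$.

Our mechanism pays coalitions to identify themselves and then buys from each as a single supplier. It has one equilibrium that works for every partition, although, as in [1], other equilibria may exist. A lower bound shows that its total payment is optimal up to a constant factor in the range given in Corollary 1. The optimum is

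$$\Theta\!\left(\alpha^{-2}\Big(1+\frac{\ln M}{\ln^2(N\alpha^2)}\Big)\right).$$

Here $N\alpha^2$ measures how much larger the population is than the sample that the principal needs. Within that range, the formula has three consequences.

- For $M=1$ the price is $\Theta(\alpha^{-2})$, which is what [1] pays when run on $\Theta(\alpha^{-2})$ individuals.
- If a constant fraction of the population is needed, collusion multiplies the price by $\Theta(\ln M)$. This holds even when one coalition contains a small constant fraction of everyone.
- Collusion costs only a constant factor if and only if $\ln(N\alpha^2)=\Omega(\sqrt{\ln M})$.

## II. Related Work

Markets for differential privacy were introduced by Ghosh and Roth [4]. Ghosh, Ligett, Roth and Schoenebeck [5] treat unverifiable data with a trusted principal, and Fallah et al. [6] design optimal mechanisms for privately known costs. The untrusted principal of [1] is studied further in [2], which finds the asymptotic price of a privacy level for a binary state, and in [3], which allows negative payments. These papers consider deviations by single individuals.

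Collusion is a known weakness of peer prediction [7]. Jurca and Faltings [8] compute collusion-resistant payments in several scenarios. Han, Schoenebeck, Tao and Xia [9] find the coalition sizes at which the classical mechanism fails when signals are not shared, and note that it fails at constant size when they are. Zhao, Chen and Zhou [10] leave open the case of colluders who pool their observations. For forecasts of a verifiable event, arbitrage by coalitions is studied in [11], [12]. We know of no earlier tight bound on the price of accuracy when coalitions can share and duplicate costly, unverifiable data.

Several of our ingredients are borrowed. Asking players to report their coalitions is an idea of Chen and Micali [13], who used it for auctions. Our shares have the form of a Tullock contest [14], and our bonus is a rescaled quadratic score [15]. The lower bound accumulates information rents across types, as in screening [16], and uses the Bernoulli factory of Nacu and Peres [17].

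## III. Model

A parameter $\theta$ has a commonly known density on an interval $[\theta_-,\theta_+]\subset(0,1)$, bounded above and below by positive constants. Given $\theta$, the private bits $S_1,\dots,S_N$ are i.i.d. Bernoulli($\theta$). The principal wants to learn $\bar S=\frac1N\sum_iS_i$.

**Definition 1.** An estimate $\hat\mu$ is $(\alpha,\delta)$-*accurate* if $\mathbb P(|\hat\mu-\bar S|>\alpha)\le\delta$.

**Definition 2.** A *response of level* $\epsilon_i\ge0$ is a bit $X_i$ that equals $S_i$ with probability $e^{\epsilon_i}/(e^{\epsilon_i}+1)$, using independent randomness [18]. Its *quality* is $t_i=\tanh(\epsilon_i/2)$.

Every $\epsilon$-differentially private randomization of a bit is a post-processing of a response of level $\epsilon$ [19]. Note that $\mathbb P(X_i=1\mid\theta)=\frac12+t_i(\theta-\frac12)$. Put $\theta_*=\min\{\theta_-,1-\theta_+\}$. Bounding KL divergence by $\chi^2$ divergence, the laws of $X_i$ under $\theta$ and $\theta'$ satisfy

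$$\mathrm{KL}\le 2t_i^2(\theta-\theta')^2/\theta_*. \tag{1}$$

A response of level $\epsilon$ costs individual $i$ the amount $g_i(\epsilon)$. We assume that $g_i$ is continuous and nondecreasing, and that for known constants $c_+\ge c_->0$,

$$g_i(0)=0,\qquad g_i(\epsilon)\ge c_-\epsilon,\qquad g_i(1)\le c_+. \tag{2}$$

This covers the linear costs of [4] and the convex costs of [1] with $g'(0)>0$. It implies $g_i(\epsilon_i)\ge2c_-t_i\ge 2c_-t_i^2$.

A *mechanism* is a randomized protocol with finitely many rounds, in which the principal exchanges messages with the individuals. It ends with an estimate $\hat\mu$ and payments $R_i\ge0$. We write $R_A=\sum_{i\in A}R_i$.

The individuals are divided by a partition $\Pi$ into *coalitions* of size at most $M\le N$. The partition and the cost functions are independent of the data and are not themselves sensitive. A coalition $C$ knows its members and their cost functions. It sees all messages sent to its members and chooses all their messages, possibly at random.

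Members do not trust one another with raw bits. Instead, once, at a time of its choice, $C$ picks levels $(\epsilon_i)_{i\in C}$ and observes the corresponding responses. Its utility is the expectation of $R_C-\sum_{i\in C}g_i(\epsilon_i)$.

**Definition 3.** An $M$-*collusive equilibrium* assigns a strategy to every set of at most $M$ individuals, as a function of their cost functions only. For every $\Pi$ and all costs satisfying (2), the assigned strategies must form a Nash equilibrium of the game among the coalitions of $\Pi$.

Consider mechanisms whose total payment never exceeds $\exp(N^{1/4})$, together with $M$-collusive equilibria that are $(\alpha,\delta)$-accurate for all partitions and costs. Let $F(N,M,\alpha)$ be the infimum, over these, of the worst-case expected total payment.

Throughout, $\delta\in(0,1)$ is fixed and $\alpha\le1$. Constants may depend on the prior, $c_-$, $c_+$ and $\delta$.

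## IV. A Payment Mechanism for Quality Control under Collusion

The mechanism has two rounds. Its parameters are specified in Section IV-A.

1) *Registration.* Each individual names a set of at most $M$ individuals that contains her. A set named by all its members becomes a *group*. Everyone else becomes a group of size one.

2) *Fees.* Group $A$ is paid $\lambda w_A$, where
$$w_A=\frac{n|A|^{1+\gamma}}{W},\qquad W=\sum_{\text{groups }A'}|A'|^{1+\gamma}.$$

3) *Lottery.* Each group independently draws a *quota* $L_A=\lfloor w_A\xi_A+U_A\rfloor$, and is *active* if $L_A>0$. Let $L=\sum_AL_A$. With probability $\chi(L)$ the survey proceeds and the quotas are announced. Otherwise it ends with $\hat\mu=1/2$.

4) *Reports.* Each active group reports a quality and a response for each member.

5) *Pool.* From each active group $A$, the principal picks $L_A$ members at random among those with reported quality $t_i\ge t_0$. She keeps each picked response with probability $t_0/t_i$ and otherwise replaces it by a fair coin. Missing entries are also filled with fair coins. The resulting $L$ bits form the *pool*.

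6) *Bonuses.* For each active group $A$ that reported, she samples $\ell=L_A$ pool bits of other groups without replacement. If $Z$ of them are ones, she pays $A$
$$\frac{K\ell}{6}\Big(2+\sqrt\ell\,\big(2P^\ell(Z)-\|P^\ell\|^2\big)\Big), \tag{3}$$
where $P^\ell$ is the forecast of $Z$ implied by the report of $A$.

Payments to a group are divided equally. If $\bar X$ is the mean of the pool, the estimate is

$$\hat\mu=\tfrac12+(\bar X-\tfrac12)/t_0. \tag{4}$$

### A. Payment Parameterization

Lemma 1 below supplies an integer constant $\kappa\ge1$ and a constant $t_0\in(0,\frac12]$. Set

$$K=\frac{6\kappa^2}{t_0^2},\qquad n=\Big\lceil\frac{8}{\delta t_0^2\alpha^2}\Big\rceil,\qquad \beta=\Big(\frac{N}{\max\{n,M\}}\Big)^{1/4},$$

$$\gamma=\min\Big\{1,\frac{\ln\beta}{\ln M}\Big\},\qquad \lambda=K\Big(1+\frac{11}{\gamma\ln\beta}\Big),$$

with $\gamma=1$ if $M=1$. We assume

$$\beta\ge\max\{2\kappa,\,16/\delta\}, \tag{5}$$

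which holds once $N\alpha^2$ and $N/M$ exceed a constant.

The variable $U_A$ is uniform on $[0,1)$. Independently, $\xi_A$ has density $1/(\xi^2\ln\beta)$ on $[\beta,\beta^2]$ and is zero with the remaining probability. Hence

$$\mathbb E L_A=w_A,\qquad \mathbb P(L_A>0)\le1/\beta.$$

The function $\chi$ is 0 outside $[n/4,3n]$, is 1 on $[n/2,2n]$, and is linear on the two remaining intervals. It is $(4/n)$-Lipschitz.

For every registration we have $W\ge N$ and $|A|^\gamma\le\beta$. Therefore $w_A\le\min\{|A|,n\}/\beta^3$, and

$$L_A\le\max\{1,\ 2\min\{|A|,n\}/\beta\}. \tag{6}$$

In particular $L_A\le n/8$, so step 6 is always possible. Also, an active group has either $L_A=1$ or $|A|\ge\kappa L_A$.

Let $q(\theta)=\frac12+t_0(\theta-\frac12)\in[\frac14,\frac34]$, and let $B^\ell_\theta$ be the probability vector of Binomial$(\ell,q(\theta))$. The forecast in (3) is $P^\ell=\mathbb E[B_\theta^\ell\mid X]$, computed as if the reported qualities and responses $X$ were genuine. The norm is Euclidean. All entries of $B^\ell_\theta$ are at most $2/\sqrt\ell$ (Appendix A), so the bonus lies in $[0,K\ell]$.

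The design rests on three ideas. The bonus makes a quota of $\ell$ call for about $\ell$ genuine responses. The lottery rarely activates two parts of a coalition that has split into a few groups, and it spreads quotas over many scales, so splitting gains little. The fee is slightly superadditive, which outweighs that gain.

### B. Nash Equilibrium

Suppose a coalition observes responses $X$, has quota $\ell$, and is scored against $Z\sim B^\ell_\theta$. Its expected bonus is maximized by reporting truthfully, which gives

$$V_X(\ell)=\frac{K\ell}6\big(2+\sqrt\ell\,\|P^\ell\|^2\big).$$

Put $V_X(0)=0$ and

$$v_C(\ell)=\max_{(\epsilon_i)_{i\in C}}\Big\{\mathbb E V_X(\ell)-\sum_{i\in C}g_i(\epsilon_i)\Big\}. \tag{7}$$

The maximum exists by continuity and (2). Both $V_X(\ell)$ and $v_C(\ell)$ lie in $[0,K\ell]$.

Let $\sigma^*$ be the following strategy. The coalition registers as one group. If the survey proceeds and its quota is $\ell>0$, it picks levels attaining (7) and reports truthfully. Otherwise all its levels are zero.

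**Theorem 1.** *Under (5), $\sigma^*$ is an $M$-collusive equilibrium. A coalition that deviates by registering as several groups is strictly worse off.*

The proof uses three lemmas. The first shows that quotas are filled with real data.

**Lemma 1.** *There are constants $\kappa$ and $t_0$ such that, if $\ell=1$ or $|C|\ge\kappa\ell$, every maximizer in (7) has at least $\ell$ members of quality at least $t_0$.*

*Proof.* See Appendix B. □

By Lemma 1 and (6), the pool bits of groups that follow $\sigma^*$ are i.i.d. Bernoulli$(q(\theta))$ given $\theta$ and the quotas. This holds whatever their sizes and costs, and however the others register.

The second lemma limits the gain from copying data and from planting accomplices in one's own reference sample.

**Lemma 2.** *Suppose all coalitions other than $C$ follow $\sigma^*$ and the survey proceeds. Suppose one group of $C$ has quota $\ell$ and its other groups have total quota $\ell'$. Given the responses $X$ of $C$, its expected total bonus is at most $V_X(\ell)+3K\ell'$, whatever it reports.*

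*Proof.* See Appendix A. □

Now fix a coalition $C$ of size $m$, and let all others register truthfully. No outsider names a member of $C$, so $C$ can only divide itself into groups. If it registers as one group, let $w$ be its share, $L_C$ its quota and $J$ the total quota of the outsiders.

If it splits into groups of sizes $m_1\ge m_2\ge\cdots$, let $w_j$ and $L_j$ be their shares and quotas. Let $W'$ and $J'$ be the new values of $W$ and $J$. Let $L^\circ$ be the first nonzero $L_j$, or zero if there is none, and put $L^+=\sum_jL_j-L^\circ$.

**Lemma 3.** *For every split into at least two groups and every function $v$ with $0\le v(\ell)\le K\ell$,*

$$\lambda\sum_jw_j+\mathbb E\big[\chi(L^\circ+L^++J')\,(v(L^\circ)+3KL^+)\big]<\lambda w+\mathbb E\big[\chi(L_C+J)\,v(L_C)\big]. \tag{8}$$

*Proof.* Put $x_j=\ln(m/m_j)$, $E=\sum_jw_jx_j$ and $D=w-\sum_jw_j$.

*The lost fee.* Since $W'<W$, the outsiders' total share rises from $n-w$ to $(n-w)W/W'=n-w+D$. So $D>0$. Moreover, $\sum_jw_je^{\gamma x_j}=wW/W'$. Using $w\le n/2$,

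$$\gamma E\le\sum_jw_j(e^{\gamma x_j}-1)=D+\frac{wD}{n-w}\le2D. \tag{9}$$

*Simultaneous activations.* We have $m_j\le m/j$, so $x_j\ge\ln j$. By concavity, $\min\{1,(j-1)/\beta\}\le\ln j/\ln\beta$. Independence of the quotas then gives

$$\mathbb EL^+\le\sum_jw_j\min\Big\{1,\frac{j-1}\beta\Big\}\le\frac E{\ln\beta}. \tag{10}$$

*The change in quota sizes.* Let $\bar v(\ell)=v(\ell)\,\mathbb E\chi(\ell+J)$ and $\phi(x)=\mathbb E\bar v(\lfloor x+U\rfloor)/x\in[0,K]$. Define

$$\psi(u)=\frac{\mathbb E\bar v(\lfloor u\xi+U\rfloor)}{u}=\frac1{\ln\beta}\int_{u\beta}^{u\beta^2}\phi(x)\frac{dx}x .$$

The expectation on the right of (8) equals $w\psi(w)$. The integral shows that $\psi$ is $(K/\ln\beta)$-Lipschitz in $\ln u$. Since $0\le\ln(w/w_j)\le(1+\gamma)x_j\le2x_j$,

$$\sum_jw_j\psi(w_j)\le w\psi(w)+\frac{2KE}{\ln\beta}. \tag{11}$$

*Combining the bounds.* Couple the two registrations by giving each outside group the same $(\xi,U)$. Then $J'\ge J$ and $\mathbb E(J'-J)=D$. Since $v(L^\circ)\le Kn/8$ and $\chi$ is $(4/n)$-Lipschitz,

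$$\chi(L^\circ+L^++J')\,v(L^\circ)\le\sum_j\chi(L_j+J)\,v(L_j)+\frac K2(L^++J'-J).$$

The sum on the right has expectation $\sum_jw_j\psi(w_j)$. By (9)–(11), the expectation on the left of (8) exceeds $w\psi(w)$ by at most

$$\frac{KD}2+\Big(2+\frac12+3\Big)\frac{KE}{\ln\beta}\le KD\Big(\frac12+\frac{11}{\gamma\ln\beta}\Big)<\lambda D.\qquad\square$$

*Proof of Theorem 1.* The utility of $\sigma^*$ is the right side of (8) with $v=v_C$. Every deviation is a mixture of the following two kinds.

Suppose $C$ registers before picking its levels. It then loses nothing by waiting for the outcome of step 3. If it registered as one group, (7) is optimal. If it split, Lemma 2 bounds its utility by the left side of (8) with $v=v_C$, and Lemma 3 applies.

Suppose instead that $C$ first picks levels, at total cost $Q$, and then registers according to its responses $X$. Apply Lemmas 2 and 3 with $v=V_X$. Given $X$, its expected payment is at most $\lambda w+\mathbb E[\chi(L_C+J)V_X(L_C)\mid X]$, and strictly less if it splits. Here $(L_C,J)$ is independent of $X$. Since $\chi\le1$ and $\mathbb EV_X(\ell)-Q\le v_C(\ell)$, averaging over $X$ and subtracting $Q$ gives at most the utility of $\sigma^*$. □

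### C. Estimation Accuracy

**Theorem 2.** *Under (5), the estimate (4) is $(\alpha,\delta)$-accurate at $\sigma^*$ for every partition and all costs satisfying (2). Under any strategies, the total payment is at most*

$$(\lambda+3K)n=O\!\left(\alpha^{-2}\Big(1+\frac{\ln M}{\ln^2\beta}\Big)\right).$$

*Proof.* The total quota has mean $n$. By (6), its variance is at most $n\max\{1,2n/\beta\}$. By Chebyshev's inequality, the survey is cancelled with probability at most $4\max\{1/n,2/\beta\}\le\delta/2$.

Whether the survey proceeds is independent of the data. If it does, the pool has at least $n/4$ bits, which are i.i.d. Bernoulli$(q(\theta))$ given $\theta$. Both $\hat\mu-\theta$ and $\bar S-\theta$ then have second moment at most $1/(nt_0^2)$. So $|\hat\mu-\bar S|>\alpha$ has conditional probability at most $4/(nt_0^2\alpha^2)\le\delta/2$.

The fees total $\lambda n$, and the bonuses total at most $3Kn$. Finally, $1/(\gamma\ln\beta)\le1+\ln M/\ln^2\beta$. □

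### D. Optimality of the Total Payment

The lower bound holds even if the principal knows the costs and the distribution of the partition. For a random partition, a *Bayes–Nash equilibrium* requires only that the strategy of each set $C$ be optimal conditional on $C\in\Pi$. Every $M$-collusive equilibrium has this property.

**Theorem 3.** *There are constants $\alpha_0,\rho_0>0$ such that, if $\alpha\le\alpha_0$ and $N\alpha^2\ge\rho_0$, some distribution over partitions into sets of size at most $M$ has the following property. Let all individuals have the same known cost function satisfying (2). Take any mechanism whose total payment never exceeds $\exp(N^{1/4})$, and any Bayes–Nash equilibrium in which it is $(\alpha,\delta)$-accurate. Then*

$$\mathbb E\sum_iR_i=\Omega\!\left(\alpha^{-2}\Big(1+\frac{\ln M}{\ln^2(N\alpha^2)}\Big)\right).$$

The idea is that a coalition can impersonate many smaller ones while paying for the data of only a few. It must therefore be left their payments as profit, and these profits accumulate from one size to the next. We first record how much data must be bought.

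**Lemma 4.** *For suitable $\alpha_0$ and $\rho_0$, accuracy implies $\mathbb E\sum_it_i^2\ge c_0/\alpha^2$ for a constant $c_0>0$.*

*Proof.* See Appendix C. □

Every coalition can secure nonnegative utility by choosing level zero. Expected payments therefore cover expected privacy costs, and Lemma 4 gives

$$\mathbb E\sum_iR_i\ge2c_-c_0/\alpha^2. \tag{12}$$

*The random partition.* Let $r=\lceil c_1N\alpha^2\rceil$ for a large constant $c_1$, and let

$$H=\big\lfloor\ln\min\{M,N^{1/20}\}/\ln r\big\rfloor.$$

If $H=0$, then $\ln M\le20\ln r$ and (12) proves the theorem for any partition. So assume $H\ge1$. By the choice of $\alpha_0$ and $\rho_0$, we may take $N$ larger than any given constant.

Coalitions of *tier* $k\in\{0,\dots,H\}$ will have size $r^k\le N^{1/20}$. Put $p=1-r^{-1/H}$, so that $1/(2H)\le p\le(\ln r)/H$. The nominal populations of the tiers are

$$N_k=Np(1-p)^k\quad(k<H),\qquad N_H=N(1-p)^H=N/r .$$

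They satisfy $\sum_{k\ge j}N_k=N(1-p)^j$ and $N_k/r^k\ge N^{4/5}$.

Let $G_k^0=\lfloor N_k/r^k\rfloor$ for $k\ge1$, and choose $G_0^0$ so that $\sum_kr^kG_k^0=N$. Put $\eta=N^{-1/10}$. Let $Y_1,\dots,Y_H$ be independent on $\{0,\dots,\lceil\sqrt N\rceil\}$ with $\mathbb P(Y_k=y)\propto(1+\eta)^y$, and let $Y_0=Y_{H+1}=0$. Define

$$G_k=G_k^0-Y_k+rY_{k+1}.$$

Given $Y$, let $\Pi$ be a uniformly random partition with $G_k$ coalitions of tier $k$. Write $\Pi_k$ for the set of these coalitions. Each $G_k$ lies within a factor $1\pm\eta$ of $N_k/r^k$. Splitting one coalition of tier $k$ into $r$ equal parts corresponds to raising $Y_k$ by one.

Let $T_k$ and $Q_k$ be the expected total payment and privacy cost of tier $k$ in equilibrium.

**Lemma 5.** *There is a constant $c_2$, independent of $c_1$, such that for $1\le k\le H$,*

$$\frac{T_k-Q_k}{N_k}\ge\big(1-8^{-r^{k-1}}-5\eta\big)\frac{T_{k-1}}{N_{k-1}}-\frac{c_2}r .$$

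*Proof.* Put $m=r^{k-1}$. For a set $A$ of size $m$, let $h_A=\sum_{i\in A}S_i$. Let $\pi_\theta$ be the Binomial$(m,\theta)$ mass function, and put $\pi_A=\pi_\theta(h_A)$.

*Step 1: manufacturing raw bits.* We use the following result [17, Theorem 2 and Proposition 21]. Let $f$ be real analytic on a closed subinterval of $(0,1)$, with values in $(0,1)$. Then an algorithm turns i.i.d. Bernoulli$(u)$ bits into one exact Bernoulli$(f(u))$ bit, and the number of bits it reads has exponential tails, uniformly over $u$ in the interval.

A response of level 1 has mean $u=\frac12+\tanh(\frac12)(\theta-\frac12)$. Take $f$ to be the affine map from $u$ back to $\theta$. By a Chernoff bound, there is an integer constant $a$ such that $m$ runs read more than $am$ responses with probability at most $(\theta_*/8)^m$. Also $\pi_\theta(h)\ge\theta_*^m$ for all $h\in\{0,\dots,m\}$. So, with a supply of $am$ responses, all $m$ runs finish and produce exactly $h$ ones with probability at least $(1-8^{-m})\pi_\theta(h)$. We take $c_1$ large enough that $r\ge a$.

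*Step 2: the deviation.* A coalition $C$ of tier $k$ begins by obtaining $am$ responses of level 1 and generating $h$ as above. If this fails, it behaves arbitrarily. Otherwise it splits uniformly at random into a family $\mathcal D$ of $r$ sets of size $m$. Each set receives an independent uniformly random vector of *virtual bits* with $h$ ones, and plays its own equilibrium strategy on those bits. The privacy cost is at most $c_+am$.

The resulting play is equilibrium play under the refined partition, except for the law of the bits on $C$. Given $\theta$, the likelihood ratio of the virtual bits against genuine bits is at least

$$(1-8^{-m})\,\pi_\theta(h)^{1-r} \tag{13}$$

on the event that $h_A=h$ for all $A\in\mathcal D$.

*Step 3: averaging.* Let $\mathcal P$ be the expectation, summed over $C\in\Pi_k$, of the payment to $C$ when it alone deviates. The equilibrium conditions give

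$$T_k-Q_k\ge\mathcal P-2c_+aN_k/r. \tag{14}$$

Given $Y=y$, choose $C\in\Pi_k$ uniformly and split it. By symmetry, the refined partition is uniform among those with parameter $y+e_k$, where $e_k$ is the $k$th unit vector. Moreover, $\mathcal D$ is a uniform $r$-subset of its tier $k-1$.

We now change variables from $y$ to $y+e_k$, which costs a factor $1+\eta$. We discard values outside the support, which is allowed because payments are nonnegative. Averaging (13) over $\mathcal D$ gives

$$\mathcal P\ge\frac{1-8^{-m}}{1+\eta}\,\mathbb E\Big[\mathbf 1\{Y_k\ge1\}\frac{rG_k}{G_{k-1}}\sum_{A\in\Pi_{k-1}}R_A\Phi_A\Big]. \tag{15}$$

The expectation is under equilibrium play. Here $n_A$ is the number of $A'\in\Pi_{k-1}$ with $h_{A'}=h_A$, and

$$\Phi_A=\pi_A^{1-r}\binom{n_A-1}{r-1}\Big/\binom{G_{k-1}-1}{r-1}\ \ge\ \Big(\frac{(n_A-r)_+}{G_{k-1}\pi_A}\Big)^{r-1}.$$

*Step 4: common counts hide duplicates.* Put $\tau=N^{-1/5}$. Let $\mathcal E$ be the event that $Y_k\ge1$ and that every $h$ with $\pi_\theta(h)\ge\tau$ occurs at least $(1-\frac\eta{2r})G_{k-1}\pi_\theta(h)$ times in tier $k-1$. Given $\theta$ and $\Pi$, the counts $h_A$ are independent. A Chernoff bound gives

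$$\mathbb P(\mathcal E^c)\le e^{-N^{2/5}/2}+Ne^{-N^{3/10}/16}.$$

By the cap on payments, $\mathcal E^c$ contributes at most 1 to $T_{k-1}$. Since $r/(G_{k-1}\tau)\le\eta/(2r)$, on $\mathcal E$ every $A$ with $\pi_A\ge\tau$ has $\Phi_A\ge(1-\eta/r)^{r-1}\ge1-\eta$.

*Step 5: rare counts earn little.* A coalition of tier $k-1$ could draw $h$ uniformly from $\{0,\dots,m\}$ and run its strategy on random virtual bits with $h$ ones. This costs no privacy and cannot be profitable. Hence

$$\mathbb E\sum_{A\in\Pi_{k-1}}\frac{R_A}{(m+1)\pi_A}\le T_{k-1}.$$

So coalitions with $\pi_A<\tau$ contribute at most $(m+1)\tau T_{k-1}\le\eta T_{k-1}$ to $T_{k-1}$.

Finally, $rG_k/G_{k-1}\ge\frac{1-\eta}{1+\eta}N_k/N_{k-1}$. Substituting Steps 4 and 5 into (15) yields

$$\mathcal P\ge\frac{N_k}{N_{k-1}}\big((1-8^{-m}-5\eta)T_{k-1}-1\big).$$

Combine this with (14) and $N_{k-1}\ge r$, and take $c_2=2c_+a+1$. □

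*Proof of Theorem 3.* We have $T_0\ge Q_0$ and $\sum_{k=1}^H(8^{-r^{k-1}}+5\eta)\le\frac12$. Iterating Lemma 5 gives

$$\frac{T_k}{N_k}\ge\frac12\sum_{j\le k}\frac{Q_j}{N_j}-\frac{c_2k}r .$$

Multiply by $N_k$ and sum over $k$. Since $\sum_{k\ge j}N_k=N_j/p$ for $j<H$, and $\sum_kkN_k\le N/p$,

$$\sum_kT_k\ge\frac1p\Big(\frac12\sum_{j<H}Q_j-\frac{c_2N}r\Big).$$

Tier $H$ has at most $2N/r$ individuals. Lemma 4 and (2) therefore give $\sum_{j<H}Q_j\ge2c_-(c_0\alpha^{-2}-2N/r)$. Since $N/r\le\alpha^{-2}/c_1$, a large enough $c_1$ yields

$$\sum_kT_k=\Omega\Big(\frac1{p\alpha^2}\Big)=\Omega\Big(\frac H{\alpha^2\ln r}\Big).$$

Now $H\ge\ln M/(40\ln r)$ and $\ln r=O(\ln(N\alpha^2))$. Together with (12), this proves the theorem. □

**Corollary 1.** *There are constants $\alpha_0,\rho_0>0$ such that, if $\alpha\le\alpha_0$, $N\alpha^2\ge\rho_0$ and $N/M\ge\rho_0$, then*

$$\Omega\Big(1+\frac{\ln M}{\ln^2(N\alpha^2)}\Big)\le\alpha^2F(N,M,\alpha)\le O\Big(1+\frac{\ln M}{\ln^2\min\{N\alpha^2,N/M\}}\Big).$$

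*For fixed $\zeta>0$, the two sides have the same order whenever $N/M\ge(N\alpha^2)^\zeta$. This includes the cases $M\le N^{1-\zeta}$, $M\le\alpha^{-2}$ and $N\alpha^2=O(1)$.*

*Proof.* For large $\rho_0$, condition (5) holds, $\ln\beta=\Omega(\ln\min\{N\alpha^2,N/M\})$, and the payment $O(N\ln N)$ of our mechanism is below the cap. Apply Theorems 1–3. □

## V. Conclusion

Locally private reports can be copied at no privacy cost, which breaks quality control by peer comparison. We have shown that, under the model of Section III, accuracy can still be bought from unknown coalitions. In the range of Corollary 1, collusion raises the price by a factor of exactly the order $1+\ln M/\ln^2(N\alpha^2)$.

Several questions remain. Our bounds may differ when $N/M$ is smaller than every fixed power of $N\alpha^2$. Costs with $g'(0)=0$ are not covered. Coalitions that merge in advance, up to size $M$, simply form another partition, but we do not model individuals who register together and then act separately.

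## Appendix A

This appendix bounds the binomial entries and proves Lemma 2. For $q,q'\in[\frac14,\frac34]$, put $x=\sqrt{qq'}$ and $y=\sqrt{(1-q)(1-q')}$. Then $x+y\le1$ and $xy\ge\frac3{16}$. So for $|\omega|\le\pi$,

$$z(\omega):=|xe^{i\omega}+y|^2=(x+y)^2-4xy\sin^2\tfrac\omega2\le e^{-3\omega^2/(4\pi^2)}. \tag{16}$$

With $q=q'$, Fourier inversion bounds each entry of $B^\ell_\theta$ by $\frac1{2\pi}\int z^{\ell/2}\le\sqrt{2\pi/(3\ell)}\le2/\sqrt\ell$.

With $q=q(\theta)$ and $q'=q(\theta')$, Parseval's identity gives

$$\langle B^k_\theta,B^k_{\theta'}\rangle=\sum_j\binom kj^2x^{2j}y^{2(k-j)}=\frac1{2\pi}\int_{-\pi}^\pi z^k\,d\omega .$$

For $d\le\ell/2$ we have $z^{\ell-d}-z^\ell\le d(1-z)z^{\ell/2}\le\frac{4d}{e\ell}z^{\ell/4}$. Integrate using (16), and average over two independent draws $\theta,\theta'$ from the posterior given $X$. This gives

$$\|P^{\ell-d}\|^2\le\|P^\ell\|^2+4d\,\ell^{-3/2}. \tag{17}$$

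*Proof of Lemma 2.* The other groups of $C$ earn at most $K\ell'$. For the group with quota $\ell$, condition on the positions in its reference sample and on the pool bits that come from $C$. This reveals nothing about $\theta$ beyond $X$. Let $d\le\ell'$ be the number of sampled positions that belong to $C$.

If $d>\ell/2$, the bonus is at most $K\ell\le2K\ell'$. Otherwise $Z$ is a known integer plus the sum of $\ell-d$ genuine pool bits, so its conditional law is a translate $\tilde P$ of $P^{\ell-d}$. Every forecast $P$ satisfies

$$2\langle P,\tilde P\rangle-\|P\|^2\le\|\tilde P\|^2=\|P^{\ell-d}\|^2.$$

By (3) and (17), the expected bonus is at most $V_X(\ell)+Kd$. □

## Appendix B

We prove Lemma 1. Constants in this appendix do not depend on $\ell$, $\kappa$ or $t_0$. Put

$$\nu=\ell t_0^2,\qquad I=\sum_{i\in C}t_i^2,\qquad \Delta=\sqrt\ell\;\mathbb E\|B^\ell_\theta-P^\ell\|^2.$$

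Since $\mathbb E\|P^\ell\|^2=\mathbb E\|B_\theta^\ell\|^2-\Delta/\sqrt\ell$, problem (7) is equivalent to minimizing

$$(\kappa\ell)^2\,\Delta/\nu+\sum_{i\in C}g_i(\epsilon_i). \tag{18}$$

*An upper bound on $\Delta$.* The entry bound and the inequality $\sum(\sqrt B-\sqrt{B'})^2\le\mathrm{KL}(B\|B')$ give

$$\sqrt\ell\,\|B^\ell_\theta-B^\ell_{\theta'}\|^2\le8\,\mathrm{KL}(B^\ell_\theta\|B^\ell_{\theta'})=O(\nu(\theta-\theta')^2).$$

From $k$ responses of level 1, the debiased and clipped sample mean $\hat\theta$ has mean squared error $O(1/k)$. The posterior mean $P^\ell$ does at least as well as $B^\ell_{\hat\theta}$. So these levels give $\Delta=O(\nu/k)$.

*A lower bound on $\Delta$.* Let $\varphi_q(\omega)=1-q+qe^{i\omega}$, whose argument is $\frac\omega2+\arctan((2q-1)\tan\frac\omega2)$. For $0<\omega\le\ell^{-1/2}$ and $q\in[\frac14,\frac34]$, we have $|\varphi_q|^{2\ell}\ge\frac34$, and the derivative of the argument in $q$ lies in $[\omega/2,2\omega]$.

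If $\ell(q-q')^2\le1$, the arguments of $\varphi_q^\ell$ and $\varphi_{q'}^\ell$ thus differ by an amount between $\ell|q-q'|\omega/2$ and 2. Hence $|\varphi_q^\ell-\varphi_{q'}^\ell|=\Omega(\ell|q-q'|\omega)$. Parseval's identity, restricted to these $\omega$, gives

$$\sqrt\ell\,\|B^\ell_\theta-B^\ell_{\theta'}\|^2=\Omega(\nu(\theta-\theta')^2)\quad\text{whenever }\nu(\theta-\theta')^2\le1 .$$

Take $d=c/\sqrt{I+\nu+1}$ for a small constant $c\le(\theta_+-\theta_-)/2$. By (1) and Pinsker's inequality, the laws of $X$ under $\theta$ and $\theta+d$ are within total variation $\frac12$. So the mean squared errors of $P^\ell$ at these two points sum to at least $\frac14\|B^\ell_\theta-B^\ell_{\theta+d}\|^2$. Integrating over $\theta\in[\theta_-,\theta_+-d]$ gives, for all levels,

$$\Delta=\Omega\big(\nu/(I+\nu+1)\big).$$

*The case $|C|\ge\kappa\ell$.* Using $\kappa\ell$ responses of level 1 shows that the minimum of (18) is $O(\kappa\ell)$. Each of its two terms is therefore $O(\kappa\ell)$ at a minimizer. The lower bound on $\Delta$ and (2) give constants $c_3,c_4>0$ with

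$$I\ge c_3\kappa\ell-2\ell,\qquad \sum_it_i\le c_4\kappa\ell .$$

If $t_0\le c_3/(2c_4)$, members of quality below $t_0$ contribute at most $c_3\kappa\ell/2$ to $I$. Every other member contributes at most 1. If also $\kappa\ge6/c_3$, there are at least $\ell$ such members.

*The case $\ell=1$ and $|C|<\kappa$.* Now the first term of (18) equals $2\kappa^2\,\mathbb E\,\mathrm{Var}(\theta\mid X)$. One response of level 1 lowers the expected variance by a constant $d_0>0$. Suppose $\kappa^2d_0>c_+$. By continuity, if $t_0$ is small enough in terms of $\kappa$, then fewer than $\kappa$ responses of quality below $t_0$ lower it by at most $d_0/2$. Such levels are strictly worse than one response of level 1, so some member has quality at least $t_0$.

Choosing $\kappa$ first and $t_0$ second meets all the requirements. □

## Appendix C

We prove Lemma 4. Let $\mathbb P_\theta$ be the law, given $\theta$, of everything seen by the principal and the coalitions. Put $I(\theta)=\mathbb E_\theta\sum_it_i^2$. Each raw bit is used only once, and given $\theta$ it is independent of everything that happened earlier. The chain rule, (1) and Pinsker's inequality therefore give

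$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})=O\big(|\theta-\theta'|\sqrt{I(\theta)}\big).$$

Let $s(\theta)=\mathbb P_\theta(|\hat\mu-\theta|\le2\alpha)$. For large $\rho_0$, we have $\mathbb P(|\bar S-\theta|>\alpha)\le1/(4N\alpha^2)\le(1-\delta)/2$. Accuracy and the upper bound on the prior density then give $\int s(\theta)\,d\theta\ge s_0$ for a constant $s_0>0$. Put $j_0=\lceil4/s_0\rceil$ and $\alpha_0=s_0/(20j_0)$.

For $\theta\in[\theta_-,\theta_+-5j_0\alpha]$, the events $\{|\hat\mu-\theta-5j\alpha|\le2\alpha\}$, $1\le j\le j_0$, are disjoint. Hence

$$1\ge\sum_{j=1}^{j_0}s(\theta+5j\alpha)-O\big(\alpha\sqrt{I(\theta)}\big).$$

Integrate over this interval, whose length is less than 1. The sum contributes at least $j_0(s_0-5j_0\alpha)\ge3$, so $\int\sqrt{I(\theta)}\,d\theta=\Omega(1/\alpha)$. The Cauchy–Schwarz inequality and the lower bound on the prior density give $\mathbb EI(\theta)=\Omega(\alpha^{-2})$. □
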